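\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\CMI}{\mathsf{CMI}}
\newcommand{\PB}{\mathsf{PB}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Best}{\mathfrak{M}}
\newcommand{\esi}{\trianglelefteq}
\newcommand{\sZ}{\tilde Z}
\newcommand{\sz}{\tilde z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{PAC-Bayes, Unbiased Posteriors and Rademacher Complexity:\\ Fast rate bounds that handle general real-valued classes}
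\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"unwald, Steinke and Zakynthinou showed that conditional PAC-Bayesian and conditional mutual information (CMI) bounds give fast rates for VC classes. For larger classes, the known optimal bounds rely on chaining. We show that a single KL term suffices, if the posterior is an \emph{unbiased} estimate of the learned predictor and may leave the model.

First, we construct such a posterior, with an almost exchangeable prior, for every bounded real-valued class. For squared loss and every convex class, the best attainable value of excess risk plus $\CMI/n$ turns out to be the offset Rademacher complexity, up to a factor $O(\log^2 n)$. If the fat-shattering dimension is of order $\gamma^{-p}$, its exact order is $n^{-2/(2+p)}$ for $p<2$ and $n^{-1/p}$ for $p>2$, under arbitrary misspecification. Posteriors that stay inside the model can lose a power of $n$.

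Second, if the posterior may inspect the supersample, then PAC-Bayes is \emph{complete}. Every complexity penalty that is valid on the supersample is matched, hypothesis by hypothesis, by a PAC-Bayesian one, up to a universal constant and the usual second-order terms. For Gaussian noise the constant is at most $3$.
\end{abstract}

\section{Extended Introduction}
We begin by recalling conditional PAC-Bayesian and CMI bounds and two gaps that separate them from empirical process theory. We then describe our results informally and compare them with earlier work. Section~\ref{sec:prelim} collects tools and Section~\ref{sec:main} contains the theorems. Some proofs, including that of the main lemma, are in Appendix~\ref{app:proofs}.

\paragraph{Setting}
The model is a nonempty class $\cF$ of functions $\cX\to[-1,1]$. A learning algorithm $A$ receives a sample $Z$ of $n$ i.i.d.\ examples $(X_i,Y_i)\sim\cD$ and returns a distribution $A|Z$ on predictors $w:\cX\to[-2,2]$. It is \emph{proper} if these predictors lie in $\cF$. For a loss $\ell(a,y)$, we write $L(w;Z)$ and $L(w;\cD)$ for the average loss on the sample and the expected loss. For a distribution $Q$ on predictors, $L(Q;\cdot)=\E_{w\sim Q}L(w;\cdot)$, and the excess risk is $R(Q;\cD)=L(Q;\cD)-\inf_{f\in\cF}L(f;\cD)$. Nothing is assumed about $\cD$.

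We call the loss \emph{$\Lambda$-curved} if its derivatives in $a\in[-2,2]$ satisfy $|\ell'|\le\Lambda$ and $1/\Lambda\le\ell''\le\Lambda$. The logistic loss is curved. The squared loss, for which we take labels in $[-2,2]$, is $9$-curved.

\paragraph{Conditional PAC-Bayesian and CMI Bounds}
Pair the training sample $\sZ_{\bf0}=Z$ with an independent ghost sample $\sZ_{\bf1}$. A prior $\pi|\langle\sZ_{\bf0},\sZ_{\bf1}\rangle$ is \emph{almost exchangeable} if it is unchanged by swapping the two examples in any of the $n$ pairs \cite{Aud04,Cat07}. The conditional mutual information of \cite{SZ20} can be written as
\[
\CMI_\cD(A)=\min_\pi\ \E\,\KL\big(A|\sZ_{\bf0}\,\big\|\,\pi|\langle\sZ_{\bf0},\sZ_{\bf1}\rangle\big),
\]
with the minimum taken over such priors. Gr\"unwald, Steinke and Zakynthinou \cite{GSZ21} proved fast rate bounds in terms of this KL divergence. For a curved loss, a convex model with risk minimizer $f^*$, and a proper algorithm, their in-expectation bound gives
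\begin{equation}\label{eq:gsz}
\E\,R(A|Z;\cD)\le 2\,\E\big[L(A|Z;Z)-L(f^*;Z)\big]+C\,\frac{\CMI_\cD(A)}{n}.
\end{equation}
They also showed that every binary class of VC dimension $d$ has an empirical risk minimizer (ERM) whose KL term is $O(d\log n)$.

\paragraph{Two Issues with the Bounds}
The first issue is that curved losses are used with real-valued classes, whereas the VC argument counts the labelings of the supersample. One can discretize. However, when the model is wrong, moving a predictor by $\gamma$ may change its loss by order $\gamma$. If the fat-shattering dimension $\fat_\gamma(\cF)$ is of order $\gamma^{-p}$, the two terms of \eqref{eq:gsz} become $\gamma$ and $\gamma^{-p}/n$, which gives the rate $n^{-1/(p+1)}$. Chaining gives the minimax rate $n^{-2/(2+p)}$ for $p<2$, and $n^{-1/p}$ for $p>2$ \cite{RST17,LRS15}. A better choice of proper algorithm or of prior cannot close this gap: for every $p>1$, Theorem~\ref{th:proper} gives a class on which all proper algorithms lose a power of $n$.

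The second issue concerns the reach of the method. PAC-Bayesian bounds can be derived from Rademacher bounds \cite{KST08,YSR19}. Results in the opposite direction change the bound, either by summing divergences over many scales \cite{AB07,AAV18} or by replacing the KL term with a more general complexity \cite{GM19}. Is the ordinary inequality, with one prior and one posterior, a weaker tool?

\paragraph{Solving the First Issue}
Put $d_j=\max\{1,\min\{\fat_{2^{-j}}(\cF),n\}\}$ and define
\begin{equation}\label{eq:psi}
K_k=\sum_{j=1}^k(k-j+1)\,d_j,\qquad
\Psi_n(\cF)=\min_{k\ge0}\Big\{n4^{-k}+K_k+\sum_{j>k}2^{-j}\sqrt{nd_j}\Big\}.
\end{equation}
We show that any $f\in\cF$ can be replaced by a random predictor $W$, built from the training sample alone, such that $\E W(X_i)=f(X_i)$ for all $i$ and
\[
\sum_{i=1}^n\mathrm{Var}\,W(X_i)+\KL\big(\text{law of }W\,\big\|\,\pi|\langle\sZ_{\bf0},\sZ_{\bf1}\rangle\big)\le C\,\Psi_n(\cF).
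\]
This holds for every training sample and every ghost sample (Theorem~\ref{th:main}). The resulting algorithm has excess risk $O((\Psi_n+\log(1/\delta))/n)$ with probability $1-\delta$.

To see that this is the right answer, consider the squared loss and define
\begin{align*}
\Best_n(\cF)&=\inf_A\sup_\cD\big\{n\,\E\,R(A|Z;\cD)+24\,\CMI_\cD(A)\big\},\\
\Rad_n(\cF)&=\sup_{x\in\cX^n,\ u\in[-1,1]^n}\E\sup_{f\in\cF}\sum_{i=1}^n\Big[\varepsilon_i\big(f(x_i)-u_i\big)-\big(f(x_i)-u_i\big)^2\Big],
\end{align*}
where the $\varepsilon_i$ are independent uniform signs. The first quantity limits what the method can certify: the right-hand side of any valid bound like \eqref{eq:gsz}, with $C$ increased by $24$, is at least $\Best_n/n$ in the worst case. The second is the (unnormalized) offset Rademacher complexity of \cite{LRS15}. For every convex class, Theorem~\ref{th:converse} gives
\begin{equation}\label{eq:sandwich}
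\Rad_n(\cF)\le\Best_n(\cF)\le C\,\Psi_n(\cF)\le C'\,(\Rad_n(\cF)+1)\log^2(2n).
\end{equation}
If $\fat_\gamma\asymp\gamma^{-p}$ with $p\ne2$, the first three quantities have the same order.

\paragraph{Solving the Second Issue}
In the transductive form of PAC-Bayes, the posterior may also depend on the supersample. Here we lose no logarithms, for any class and any bounded loss. Take any penalty that bounds the expected gap between ghost and training loss for all algorithms. It may come from global or local Rademacher complexities, from chaining, or from structural risk minimization. Theorem~\ref{th:complete} gives one prior whose PAC-Bayesian bound matches that penalty at every hypothesis, up to a universal constant and the usual second-order terms. Behind it is a Gaussian statement with an explicit constant (Theorem~\ref{th:gauss}). For every bounded set of mean vectors, the optimal value of $\frac12\,\text{variance}+\KL$ lies between one and three times the minimax regret under log loss.

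\paragraph{One KL Term vs.\ Many Scales -- A Paradox?}
A posterior with a small KL term cannot describe $f$ accurately, so it may seem that it cannot account for fine scales. But a smooth loss only requires the posterior to be correct \emph{on average}, and charges for the variance. Suppose a correction of size $2^{-l}$ takes $K_l$ nats to describe. Include it with probability $p_l$, multiplied by $1/p_l$. This costs $p_lK_l$ nats and adds variance $n4^{-l}/p_l$. At the best $p_l$, both equal $2^{-l}\sqrt{nK_l}$, the $l$-th term of a chaining sum. The amplified corrections are what take the posterior outside $\cF$.

\subsection{Related Work; Other Routes from Information to Chaining}
For binary classes, Hanneke and Wang \cite{HW26} recently attained evaluated CMI of order $d$ in the realizable case. For real-valued classes, the compression schemes of \cite{HKS19,ZYW26} can be combined with the compression priors of \cite{GSZ21}. The scheme of \cite{ZYW26} has size about $\fat_{c\gamma}$ at excess training loss $\gamma$, so this route again leads to $n^{-1/(p+1)}$. On the negative side, CMI bounds cannot give optimal rates in general stochastic convex optimization \cite{ADHLR24}, and proper learners of linear predictors can be forced to have CMI of order $n$ \cite{Yue26}. Random projection and quantization avoid some of these counterexamples \cite{SNZ25}. Our lower bounds use the fingerprinting identity of \cite{SU17}, in the manner of \cite{ADHLR24,Yue26}.

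\paragraph{The Other Uses of Unbiased Descriptions}
Debiasing a sequence of approximations by randomly including its increments is a technique from simulation \cite{RG15}. Daniely and Granot \cite{DG19} introduced short unbiased descriptions as a complexity measure. Daniely and Katzhendler \cite{DK22} built such descriptions from covers, by this kind of debiasing, for entropy exponents below $2$. Their decoder is designed for a known set of inputs. Ours must produce a function on all of $\cX$ while seeing few of the training inputs. To do so we use one-inclusion prediction for partial concepts \cite{HLW94,BL98,AHHM21} and boosting, a combination also used in \cite{AHMW26}. Chaining bounds in terms of fat-shattering dimension without logarithmic factors are due to \cite{RV06}.

The Gaussian minimax regret was characterized in metric terms by Mourtada \cite{Mou23}. Our proof of Theorem~\ref{th:gauss} uses a penalized form of Zadik's identity between Gaussian width and integrated estimation error \cite{Zad26}; see also \cite{LZ26,IE26}. To pass from Gaussians to signs we use the Bednorz--Lata\l a theorem \cite{BL14}.

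\paragraph{The Core of Our Contribution}
To our knowledge, neither the characterization \eqref{eq:sandwich} nor the completeness of the single-KL inequality was known. The first rests on Lemma~\ref{lem:main}, which approximates a real-valued function at a conditional information cost containing no $\log n$ factor. The second rests on an unbiased estimator obtained by stopping a Gaussian observation process at a random time. Its variance, and the information it uses, are governed by the same integral.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Additional Notation}
We write $\lesssim$ for inequality up to a universal constant, $\|\cdot\|$ for the Euclidean norm, and $\|h\|_x^2=\sum_{i=1}^nh(x_i)^2$. Logarithms are natural unless a base is shown. When taking expectations over samples, we assume that empirical minimizers exist and that the maps involved are measurable. Appendix~\ref{app:glossary} lists the main symbols.

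\subsection{ESI Calculus}
The exponential stochastic inequality (ESI) $U\esi_\eta V$ means $\E e^{\eta(U-V)}\le1$. It implies $\E U\le\E V$, and also $U\le V+\log(1/\delta)/\eta$ with probability at least $1-\delta$. The next proposition is the central step of \cite{GSZ21}. Its second-order term involves only one of the two samples, and we will need both choices. Appendix~\ref{app:proofs} gives a short proof.

\begin{proposition}\label{prop:pb}
Let $|r(w,z)|\le b$ for all predictors $w$ and examples $z$. Let $0<\eta\le1/(4b)$ and $j\in\{0,1\}$. For every algorithm $A$ and almost exchangeable prior $\pi$,
\[
\E_{w\sim A|\sZ_{\bf0}}\sum_{i=1}^n\Big[r(w,\sZ_{i,1})-r(w,\sZ_{i,0})-4\eta\,r(w,\sZ_{i,j})^2\Big]\ \esi_\eta\ \frac{\KL(A|\sZ_{\bf0}\,\|\,\pi|\langle\sZ_{\bf0},\sZ_{\bf1}\rangle)}{\eta}.
\]
\end{proposition}

\subsection{Fat-Shattering Dimension}
Points $x_1,\dots,x_d$ are \emph{$\alpha$-shattered} if there is a witness $u\in\R^d$ such that, for every $\sigma\in\{\pm1\}^d$, some $f\in\cF$ has $\sigma_i(f(x_i)-u_i)\ge\alpha$ for all $i$. The supremum of such $d$ is $\fat_\alpha(\cF)$.

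For $(x,v)\in\cX\times\R$, let $h_f^\alpha(x,v)=\mathrm{sign}(f(x)-v)$ if $|f(x)-v|\ge\alpha$, and $h_f^\alpha(x,v)=0$ otherwise. A function $g:\cX\times\R\to\{\pm1\}$ \emph{errs} at a point if $g=-h_f^\alpha$ there.

\begin{proposition}[One-inclusion prediction \cite{HLW94,BL98,AHHM21}]\label{prop:oig}
For each $\alpha>0$ there is a rule that maps finite labeled sequences in $\cX\times\R$ to functions $g:\cX\times\R\to\{\pm1\}$, with the following property. Let $f\in\cF$, and let $q$ be a finitely supported distribution on $\{x_1,\dots,x_n\}\times\R$. If $g$ is computed from $m$ independent draws from $q$, labeled by $h_f^\alpha$, then
\[
\E\,q\{g\text{ errs}\}\le\frac{\min\{\fat_\alpha(\cF),n\}}{m+1}.
\]
\end{proposition}

\subsection{Randomized Compression Scheme Priors}
\begin{definition}\label{def:scheme}
A \emph{randomized compression scheme} has a countable set of messages, each message $m$ naming a set of indices $I(m)\subseteq[n]$, together with:
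\begin{enumerate}
\item an encoder, which maps $f\in\cF$ and $x\in\cX^n$ to a distribution $q$ on messages;
\item a decoder, which maps $m$ and $(x_i)_{i\in I(m)}$ to a function $\cX\to\R$;
\item a fixed reference distribution $\rho$ on messages.
\end{enumerate}
Its \emph{cost} at $(f,x)$ is $\KL(q\|\rho)+\E_{m\sim q}|I(m)|\log2$.
\end{definition}
If indices are uniform under $\rho$, then an index drawn nearly uniformly by the encoder costs $O(1)$ nats. In a deterministic scheme it would cost $\log(2n)$.

\begin{proposition}\label{prop:prior}
Every such scheme has an almost exchangeable prior $\pi$ with the following property. Let $f\in\cF$, let $\sz_{\bf0},\sz_{\bf1}$ be any samples, and let $x$ be the inputs of $\sz_{\bf0}$. If $Q$ is the law of the decoded function, then $\KL(Q\|\pi|\langle\sz_{\bf0},\sz_{\bf1}\rangle)$ is at most the cost at $(f,x)$.
\end{proposition}
\begin{proof}
The prior draws $m\sim\rho$, picks one member of each pair $i\in I(m)$ by a fair coin, and decodes. The law $Q$ arises in the same way from $m\sim q$, with all coins equal to $0$. The divergence between the two joint laws of message and coins is the cost. Now apply the data processing inequality.
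\end{proof}

\section{Main Development}\label{sec:main}
\begin{lemma}[Main technical lemma]\label{lem:main}
For every $k\ge0$ there is a randomized compression scheme whose output $U_k$ satisfies, for all $f\in\cF$ and $x\in\cX^n$,
\[
\E\|U_k-f\|_x^2\le184\,n4^{-k},\qquad\text{at cost}\ \lesssim K_k .
\]
\end{lemma}
The proof is in Appendix~\ref{app:proofs}. It refines the approximation in stages, and lets the stage at scale $2^{-a}$ fail on a fraction of the sample that is exponentially small in $k-a$. The finest stages, where the dimension is largest, therefore need only a few rounds of boosting, with nearly uniform sampling.

\begin{theorem}\label{th:main}
For every $\cF\subseteq[-1,1]^\cX$ and every $n$, there are an almost exchangeable prior $\pi$ and distributions $Q_{f,x}$ on functions $\cX\to\R$ such that the following holds. Let $f\in\cF$, let $\sz_{\bf0},\sz_{\bf1}$ be any samples, let $x$ be the inputs of $\sz_{\bf0}$, and let $W\sim Q_{f,x}$. Then $\E W(x_i)=f(x_i)$ for all $i\in[n]$, and
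\[
\E\|W-f\|_x^2+\KL\big(Q_{f,x}\,\big\|\,\pi|\langle\sz_{\bf0},\sz_{\bf1}\rangle\big)\lesssim\Psi_n(\cF).
\]
\end{theorem}
The function $f$ may be the output of any learning algorithm. A suitable choice gives fast rates.

\begin{corollary}\label{cor:fast}
Suppose that $\cF$ is convex and the loss is $\Lambda$-curved, or that $\cF$ is arbitrary and the loss is the squared loss. There are an algorithm $A$ and an almost exchangeable prior $\pi$ such that, for all $\sz_{\bf0},\sz_{\bf1}$,
\[
L(A|\sz_{\bf0};\sz_{\bf0})\le\inf_{f\in\cF}L(f;\sz_{\bf0})+\frac{C\,\Psi_n(\cF)}{n},\qquad
\KL\big(A|\sz_{\bf0}\,\big\|\,\pi|\langle\sz_{\bf0},\sz_{\bf1}\rangle\big)\le C\,\Psi_n(\cF).
\]
Moreover, $R(A|Z;\cD)\esi_{n/C}C\,\Psi_n(\cF)/n$ for every $\cD$. The constant $C$ depends only on $\Lambda$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Suppose first that $\cF$ is convex, and let $\hat f$ be an ERM on the sample $z$. First-order optimality and $\ell''\ge1/\Lambda$ give
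\begin{equation}\label{eq:geom}
nL(\hat f;z)-nL(f;z)\le-\frac{1}{2\Lambda}\|\hat f-f\|_x^2\qquad\text{for all }f\in\cF.
\end{equation}
The algorithm draws $W\sim Q_{\hat f,x}$ and outputs its clipping $\bar W$ to $[-2,2]$. We clip the prior too, which does not increase the divergence. Put $V=\E\|W-\hat f\|_x^2$. Since $|\hat f|\le1$, we have pointwise
\[
|\bar W-\hat f|\le|W-\hat f|,\qquad|\bar W-W|\le(|W-\hat f|-1)_+\le(W-\hat f)^2/4 .
\]
Taylor's formula and unbiasedness therefore yield
\begin{equation}\label{eq:train}
nL(A|z;z)\le nL(\hat f;z)+\Lambda\sum_i\big|\E\bar W(x_i)-\hat f(x_i)\big|+\frac\Lambda2V\le nL(\hat f;z)+\Lambda V .
\end{equation}
This proves the two pointwise claims.

A Bernstein condition need not hold outside $\cF$, so for the last claim we put the second-order term on the training sample. Fix $f\in\cF$ and let $r(w,(x,y))=\ell(w(x),y)-\ell(f(x),y)$. Then $|r|\le\Lambda|w(x)-f(x)|\le3\Lambda$. Set $\eta=1/(16\Lambda^3)$. By \eqref{eq:geom} and \eqref{eq:train},
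\[
\E_{w\sim A|z}\sum_i\big[r(w,z_i)+4\eta\,r(w,z_i)^2\big]
\le\Lambda V-\frac{\|\hat f-f\|_x^2}{2\Lambda}+8\eta\Lambda^2\big(V+\|\hat f-f\|_x^2\big)\le2\Lambda V.
\]
Insert this and the bounds of Theorem~\ref{th:main} into Proposition~\ref{prop:pb} with $j=0$. Averaging over the ghost sample by Jensen's inequality gives $nL(A|Z;\cD)-nL(f;\cD)\esi_\eta C\Psi_n$. Finally, let $L(f;\cD)$ decrease to its infimum.

For squared loss and arbitrary $\cF$, let $f_1$ be an ERM. Let $\hat f=\theta f_1+(1-\theta)f_2$ minimize the empirical loss over $f_2\in\cF$ and $\theta\in[0,1]$. This is Audibert's star estimator, and \cite[Lemma~1]{LRS15} states that it satisfies \eqref{eq:geom} with $\Lambda=9$. Encode $f_1,f_2$ independently as $W_1,W_2$. Round $\theta$ independently and without bias to an adjacent multiple $\tilde\theta$ of $1/n$. Then $W=\tilde\theta W_1+(1-\tilde\theta)W_2$ is unbiased for $\hat f$ on the sample, with $V\lesssim\Psi_n$. The prior combines two independent draws from $\pi$ with a uniform grid point. The divergence is $\lesssim\Psi_n+\log(n+1)\lesssim\Psi_n$, because all $d_j\ge1$. The rest of the proof is unchanged.
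\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $k$ attain the minimum in \eqref{eq:psi}. For $l>k$, put $p_l=\min\{1,2^{-l}\sqrt{n/K_l}\}$. The encoder draws independent $B_l\sim\mathrm{Ber}(p_l)$. Since $\sum_lp_l<\infty$, almost surely only finitely many equal $1$. It sends the set $\{l:B_l=1\}$ and one run $U_k$ of Lemma~\ref{lem:main}. For each $l$ with $B_l=1$, it also sends fresh independent runs $U_l$ and $U'_{l-1}$, at levels $l$ and $l-1$. The decoder outputs
\[
W=U_k+\sum_{l>k}\frac{B_l}{p_l}\big(U_l-U'_{l-1}\big).
\]
Write $\Gamma=\sum_{l>k}2^{-l}\sqrt{nK_l}$, which is finite because $K_l\le nl^2$.

The reference distribution draws the $B_l$ from the same law, and then uses the reference distributions of the required runs. By the chain rule, the cost is
\[
\lesssim K_k+\sum_{l>k}p_lK_l\le K_k+\Gamma .
\]
At each $x_i$, the summands of $W$ are independent. Their means telescope to $\lim_l\E U_l(x_i)=f(x_i)$. Their variances, summed over $i$ and $l$, are at most
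\[
\E\|U_k-f\|_x^2+\sum_{l>k}\frac{\E\|U_l-U'_{l-1}\|_x^2}{p_l}\lesssim n4^{-k}+\sum_{l>k}\frac{n4^{-l}}{p_l}\lesssim n4^{-k}+\Gamma .
\]
Hence the series converges in $L^2$ at each $x_i$, $W$ is unbiased there, and $\E\|W-f\|_x^2\lesssim n4^{-k}+\Gamma$.

It remains to bound $\Gamma$. For $l>k$ we have $K_l\le(l-k+1)K_k+\sum_{k<j\le l}(l-j+1)d_j$. Take square roots term by term and sum over $l$ first. This gives
\[
\Gamma\lesssim2^{-k}\sqrt{nK_k}+\sum_{j>k}2^{-j}\sqrt{nd_j}\le\Psi_n(\cF),
\]
where we used $2^{-k}\sqrt{nK_k}\le n4^{-k}+K_k$. Proposition~\ref{prop:prior} supplies the prior.
\end{proof}

\subsection{Matching Lower Bounds}
Both lower bounds use the same random problem. Draw $b$ uniformly from $[-1,1]^k$. Given $b$, let $I$ be uniform on $[k]$ and let $\sigma\in\{\pm1\}$ have conditional mean $b_I$. An example from $\cD_b$ is a fixed function of $(I,\sigma)$. Expectations below include the draw of $b$.

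\begin{lemma}\label{lem:finger}
Let $h\in[-a,a]^k$ be a function of the predictor output by $A$ on $n$ examples from $\cD_b$. For $0<\eta\le1/(8a)$,
\[
2\,\E\ip bh\le\frac{4\eta n}{k}\,\E\|h\|^2+\frac{\E\,\CMI_{\cD_b}(A)}{\eta}.
\]
\end{lemma}
\begin{proof}
Suppose index $i$ occurs $n_i$ times in the sample, with signs summing to $s_i$. Given all indices and signs, $b_i$ is independent of $h$ and has mean $s_i/(n_i+2)$, by Laplace's rule. Thus $\E[h_i(s_i-n_ib_i)]=2\E[h_ib_i]$, and
\[
2\,\E\ip bh=\E\sum_{t=1}^nh_{I_t}(\sigma_t-b_{I_t}).
\]
Now fix $b$ and regard $(I,\sigma)$ as the example. The function $r=-h_I(\sigma-b_I)$ is bounded by $2a$. On a ghost example it has mean $0$ and second moment at most $\|h\|^2/k$. Apply Proposition~\ref{prop:pb} in expectation, with $j=1$ and the prior that attains the CMI, and average over $b$.
\end{proof}

\begin{theorem}\label{th:converse}
For the squared loss and every $\cF$, we have $\Rad_n(\cF)\le\Best_n(\cF)\lesssim\Psi_n(\cF)$. If $\cF$ is convex, then also
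\begin{equation}\label{eq:compare}
\sup_{j\ge1}\min\big\{d_j,2^{-j}\sqrt{nd_j}\big\}\le16\,\Rad_n(\cF)+1,\qquad\Psi_n(\cF)\lesssim(\Rad_n(\cF)+1)\log^2(2n).
\end{equation}
\end{theorem}
\begin{proof}
The upper bound on $\Best_n$ follows from Corollary~\ref{cor:fast}. For the lower bound, fix $x\in\cX^n$ and $u\in[-1,1]^n$. Take $k=n$, and let the example be $(x_I,u_I+\sigma)$. With $h_i(w)=w(x_i)-u_i\in[-3,3]$, we have
\[
nL(w;\cD_b)=n-\big(2\ip b{h(w)}-\|h(w)\|^2\big).
\]
For the output of any algorithm, Lemma~\ref{lem:finger} with $\eta=1/24$ bounds the expectation of the bracket by $24\,\E\,\CMI_{\cD_b}(A)$. For the best element of $\cF$, write $b_i=\varepsilon_i|b_i|$. Since $\E|b_i|=1/2$, Jensen's inequality gives
\[
\E\sup_{f\in\cF}\big(2\ip b{h(f)}-\|h(f)\|^2\big)\ge\E\sup_{f\in\cF}\big(\ip\varepsilon{h(f)}-\|h(f)\|^2\big).
\]
Subtract the two bounds and take the supremum over $x$ and $u$. The proof of \eqref{eq:compare} is in Appendix~\ref{app:proofs}.
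\end{proof}

Our construction uses both improper predictors and smoothness of the loss. Neither can be dropped. Let $\cF_p$ be the convex class of all $f:\{1,2,\dots\}\to\R$ with $|f(i)|\le i^{-1/p}$. It has $\fat_\gamma(\cF_p)=\lfloor\gamma^{-p}\rfloor$.

\begin{theorem}\label{th:proper}
Let $p>1$ and $\cF=\cF_p$. Every proper algorithm under squared loss, and every algorithm under absolute loss, satisfies
\[
\sup_\cD\Big\{\E\,R(A|Z;\cD)+\frac{24\,\CMI_\cD(A)}{n}\Big\}\ge\frac1{32}\,n^{-2/(2p+1)} .
\]
\end{theorem}
For squared loss, this exceeds $\Psi_n(\cF_p)/n$ by a power of $n$ for every $p>1$ (see Corollary~\ref{cor:poly}). For absolute loss and $p>2$, it exceeds the uniform convergence rate $n^{-1/p}$ by a power of $n$.

\begin{proof}
Let $k=\lceil(2n)^{2p/(2p+1)}\rceil\le2n$ and $a=k^{-1/p}$. Then $k^2\ge4n^2a$ and $a\ge n^{-2/(2p+1)}/4$. We use the inputs $k+I$. On these inputs, $\cF_p$ contains the cube $[-a/2,a/2]^k$ and is contained in $[-a,a]^k$. For any output-dependent $h\in[-a,a]^k$, Lemma~\ref{lem:finger} with $\eta=k/(32na)$ gives
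\begin{equation}\label{eq:gain}
\frac2k\,\E\ip bh\le\frac a8+\frac{32na}{k^2}\,\E\,\CMI_{\cD_b}(A)\le\frac a8+\frac8n\,\E\,\CMI_{\cD_b}(A).
\end{equation}
Define the \emph{gain} of $w$ as $L(0;\cD_b)-L(w;\cD_b)$.

For squared loss, use the label $\sigma$. A predictor in $\cF_p$ with values $h$ gains at most $2\ip bh/k$. The choice $h_i=\mathrm{sign}(b_i)a/2$ has expected gain $a/2-a^2/4\ge a/4$.

For absolute loss, use the label $\sigma a/2$. Any predictor gains at most $\ip bh/k$, where $h$ consists of its values clipped to $[-a/2,a/2]$. The same choice of $h$ as before has expected gain $a/4$.

In both cases, \eqref{eq:gain} shows that $\E R+8\,\E\,\CMI/n\ge a/8$.
\end{proof}

\subsection{Completeness of PAC-Bayes on the Supersample}
We now let the posterior depend on the supersample, so that hypotheses can be treated as vectors. Let $\varphi$ be the density of a standard Gaussian vector $G$ in $\R^N$. Call $\pen:T\to\R$, defined on a set $T\subseteq\R^N$, \emph{admissible} if
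\[
\sup_{t\in T}\Big[\ip Gt-\tfrac12\|t\|^2-\pen(t)\Big]\esi_10,
\qquad\text{that is,}\qquad
\int\sup_{t\in T}\varphi(y-t)\,e^{-\pen(t)}\,dy\le1 .
\]
Admissible penalties are nonnegative. For a prior $\pi$ on $\R^N$, define
\[
\pen_\pi(t)=\inf\Big\{\tfrac12\E_{W\sim Q}\|W-t\|^2+\KL(Q\|\pi)\ :\ \E_{W\sim Q}W=t\Big\}.
\]

\begin{theorem}\label{th:gauss}
Let $T\subseteq\R^N$ be bounded. Every $\pen_\pi$ satisfies the admissibility inequality. Conversely, for every admissible $\pen$ and every $\delta>0$, there is a prior $\pi$ with
\[
\pen_\pi(t)\le3\,\pen(t)+\delta\qquad\text{for all }t\in T .
\]
\end{theorem}
The least admissible constant is the Shtarkov complexity $\mathfrak S(T)=\log\int\sup_t\varphi(y-t)\,dy$. Hence
\[
\mathfrak S(T)\le\inf_\pi\sup_{t\in T}\pen_\pi(t)\le3\,\mathfrak S(T).
\]
Taking for $T$ the values of $\cF$ on the $2n$ inputs gives a transductive form of Theorem~\ref{th:main}. It is optimal within a factor of $3$ for every class and every supersample.

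\begin{proof}
If $Q$ has mean $t$, the Donsker--Varadhan inequality gives
\[
\log\int\varphi(y-w)\,d\pi(w)\ge\log\varphi(y-t)-\tfrac12\E_Q\|W-t\|^2-\KL(Q\|\pi).
\]
Exponentiate, take the supremum over $Q$ and $t$, and integrate over $y$. This proves the first claim. We prove the converse for finite $T$; the extension to bounded $T$ is in Appendix~\ref{app:proofs}.

\emph{Step 1: reduction to a random $t$.}
Let $\mathcal C$ be the set of $c\in\R^T$ such that $c\ge\pen_\pi$ for some $\pi$. This set is nonempty and upward closed, and it is convex because $\KL$ is jointly convex. By separation, it suffices to show that $\inf_{c\in\mathcal C}\E_\mu c\le3\,\E_\mu\pen$ for every distribution $\mu$ on $T$. Since the elements of $\mathcal C$ are nonnegative, we may mix $\mu$ with a vanishing amount of the uniform distribution and assume that it has full support.

\emph{Step 2: an integral bound.}
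Draw $t\sim\mu$ and observe $Y_\tau=\tau t+\beta_\tau$, where $\beta$ is an independent standard Brownian motion in $\R^N$. Let $m(s)$ be the conditional mean of $t$ given the path up to time $s^2$, and put $e(s)=\E\|m(s)-t\|^2$. Let $I(s)$ be the mutual information between $t$ and this part of the path. The statistic $Y_{s^2}/s$ is sufficient and, given $t$, has the law of $st+G$. The I-MMSE identity \cite{GSV05} states that $I'(s)=s\,e(s)$. With $J=\int_1^\infty e(s)\,ds$, we claim that
\begin{equation}\label{eq:area}
I(1)+J/2\le\E_\mu\pen .
\end{equation}
Adapting \cite{Zad26}, consider
\[
\Phi(s)=\max_{u\in T}\Big[\ip G{u-t}-\frac s2\|u-t\|^2-\pen(u)+\pen(t)\Big].
\]
The maximizer $\hat u_s$ also maximizes $\ip{st+G}u-s\|u\|^2/2-\pen(u)$. So it is a function of $st+G$, and $\E\|\hat u_s-t\|^2\ge e(s)$. The function $\Phi$ is piecewise linear, has slope $-\|\hat u_s-t\|^2/2$, and vanishes for large $s$. Hence $\E\Phi(1)\ge J/2$.

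Next, let $Y=t+G$ have density $p$, and put $q(y)=\max_u\varphi(y-u)e^{-\pen(u)}$. Then
\[
\Phi(1)=\log\frac{q(Y)}{\varphi(Y-t)}+\pen(t),\qquad I(1)=\E\log\frac{\varphi(Y-t)}{p(Y)} .
\]
Since $\E\log(q(Y)/p(Y))\le\log\int q\le0$, this proves \eqref{eq:area}.

\emph{Step 3: an unbiased estimator.}
Draw an independent horizon $H$ with density $s^{-2}$ on $[1,\infty)$, so that $\mathbb P(H>s)=1/s$. Define
\[
W=H\,m(H)-\int_1^Hm(s)\,ds .
\]
With $D(s)=m(s)-t$, we have $W-t=H\,D(H)-\int_1^HD(s)\,ds$. Averaged over $H$, each of these two terms equals $\int_1^\infty D(s)s^{-1}\,ds$. This integral converges absolutely, because $\E\int_1^\infty\|D(s)\|s^{-1}\,ds\le\sqrt J$ by Cauchy--Schwarz. Therefore $\E[W\mid t]=t$.

The error $D(s)$ is orthogonal to every function of the path up to time $s^2$. Consequently $\E\ip{D(s)}{D(s')}=e(\max\{s,s'\})$, and
\[
\E\big[\|W-t\|^2\mid H\big]=H^2e(H)-2H(H-1)e(H)+2\int_1^H(s-1)e(s)\,ds .
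\]
The expectations of the last two terms cancel, so $\E\|W-t\|^2=J$. Moreover, $W$ is a function of $H$ and of the path up to time $H^2$. Its mutual information with $t$ is thus at most
\[
\E\,I(H)=I(1)+\int_1^\infty\mathbb P(H>s)\,s\,e(s)\,ds=I(1)+J .
\]
Let $\pi$ be the law of $W$, and for each $t$ take $Q$ to be the law of $W$ given $t$. Then $\E_\mu\pen_\pi\le I(1)+3J/2\le3\,\E_\mu\pen$, by \eqref{eq:area}.
\end{proof}

Finally, consider any learning problem with losses in $[0,1]$, and fix the supersample. Associate with each hypothesis the vector $t\in[-1,1]^n$ whose $i$-th entry is its loss on $\sz_{i,1}$ minus its loss on $\sz_{i,0}$. Let $T$ be the set of these vectors. When fair coins select the training examples, the total ghost loss minus the total training loss is $\ip\varepsilon t$. A penalty $\Delta:T\to\R$ bounds this gap in expectation, for every way of choosing $t$ from the coins, exactly when
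\begin{equation}\label{eq:valid}
\E\sup_{t\in T}\big[\ip\varepsilon t-\Delta(t)\big]\le0 .
\end{equation}
PAC-Bayes supplies one family of such penalties. For a prior $\pi$ on $\R^n$, put
\[
\PB_{\pi,\eta}(t)=\inf_Q\Big\{\big\|\E_QW-t\big\|_1+\frac\eta2\,\E_Q\|W\|^2+\frac{\KL(Q\|\pi)}\eta\Big\}.
\]
Here $Q$ is a posterior on vectors of loss differences, and the first term is the price of passing from $Q$ back to $t$. The inequality $\cosh a\le e^{a^2/2}$ and the Donsker--Varadhan inequality give $\sup_t[\ip\varepsilon t-\PB_{\pi,\eta}(t)]\esi_\eta0$. The next theorem says that this family is as good as any other.

\begin{theorem}[Completeness]\label{th:complete}
Let $T\subseteq[-1,1]^n$, let $\Delta$ satisfy \eqref{eq:valid}, and let $0<\eta\le1$. There is a prior $\pi$ such that
\[
\PB_{\pi,\eta}(t)\lesssim\Delta(t)+\eta\|t\|^2+1/\eta\qquad\text{for all }t\in T .
\]
\end{theorem}
For excess losses, $\eta\|t\|^2$ is the second-order term that a Bernstein condition controls, and $1/\eta$ is the scale of the fluctuations in an ESI. For example, let $0\in T$ and let $\Delta$ be the constant $\E\sup_t\ip\varepsilon t$. Khintchine's inequality gives $\|t\|\lesssim\Delta$, so the choice $\eta=1/(1+\Delta)$ makes the whole right-hand side $O(1+\Delta)$.

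\begin{proof}
We use the theorem of Bednorz and Lata\l a \cite{BL14}. It states that any $T_0\subseteq\R^n$ with $\E\sup_{t\in T_0}\ip\varepsilon t\le b$ is contained in a sum $T'+T''$ with $\sup_{t\in T'}\|t\|_1\lesssim b$ and $\E\sup_{t\in T''}\ip Gt\lesssim b$.

Multiplying $T$ and $\Delta$ by $\eta$, we may assume that $\eta=1$. By \eqref{eq:valid}, $\Delta\ge0$. For $k\ge0$, let $T_k=\{t\in T:\Delta(t)+\|t\|^2\le2^k\}$. If $T_k$ is nonempty, \eqref{eq:valid} lets us decompose it with $b=2^k$. For $t=t'+t''\in T_k$, let $v(t)$ be $t''$ clipped coordinatewise to $[-1,1]$. Then
\[
\|t-v(t)\|_1\lesssim2^k,\qquad\|v(t)\|^2\le2\|t\|^2+4\|t-v(t)\|_1\lesssim2^k .
\]
Clipping is a contraction, so the Sudakov--Fernique inequality gives $\E\sup_{t\in T_k}\ip G{v(t)}\lesssim2^k$. By Gaussian concentration,
\[
\log\E\exp\sup_{t\in T_k}\ip G{v(t)}\le\E\sup_{t\in T_k}\ip G{v(t)}+\tfrac12\sup_{t\in T_k}\|v(t)\|^2\lesssim2^k .
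\]
Thus a constant of order $2^k$ is admissible on $v(T_k)$. Theorem~\ref{th:gauss} gives a prior $\pi_k$ and, for each $t\in T_k$, a posterior with mean $v(t)$ whose variance and divergence from $\pi_k$ are $\lesssim2^k$. Hence $\PB_{\pi_k,1}\lesssim2^k$ on $T_k$.

Take $\pi=\sum_{k\ge0}2^{-k-1}\pi_k$, with $\pi_k$ arbitrary when $T_k$ is empty. This adds at most $(k+1)\log2\le2^k$ to the divergence. For each $t$, use the least $k$ with $t\in T_k$. It satisfies $2^k\le1+2(\Delta(t)+\|t\|^2)$.
\end{proof}

\subsection{Applications}
\begin{corollary}\label{cor:poly}
Let $\cF$ be convex, with $\fat_\gamma(\cF)\asymp\gamma^{-p}$ as $\gamma\downarrow0$. For the squared loss,
\[
\frac{\Best_n(\cF)}n\asymp\frac{\Rad_n(\cF)}n\asymp\frac{\Psi_n(\cF)}n\asymp
\begin{cases}n^{-2/(2+p)}&\text{if }0<p<2,\\ n^{-1/p}&\text{if }p>2,\end{cases}
\]
as $n\to\infty$, with constants independent of $n$. For $p=2$, all three lie between orders $n^{-1/2}$ and $n^{-1/2}\log n$.
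\end{corollary}
\begin{proof}
We have $d_j\asymp\min\{2^{jp},n\}$ and $K_k=O(2^{kp})$. Take $2^k\asymp n^{1/(2+p)}$ in \eqref{eq:psi}, so that the first two terms are $O(n^{p/(2+p)})$. For $p<2$, the remaining sum is dominated by its first term. For $p>2$, it is dominated by the term with $2^j\asymp n^{1/p}$. For $p=2$, it is $O(\sqrt n\log n)$. For the lower bounds, use \eqref{eq:compare} with $2^j\asymp n^{1/(2+p)}$ and with $2^j\asymp n^{1/p}$.
\end{proof}

\begin{example}[Isotonic regression]
The nondecreasing functions $\R\to[-1,1]$ form a convex class with $\fat_\gamma\asymp1/\gamma$. It contains all thresholds and has no finite supremum-norm cover at small scales. Corollary~\ref{cor:fast} gives a KL term of order $n^{1/3}$ and the rate $n^{-2/3}$ for every distribution. Discretization gives $n^{-1/2}$.
\end{example}

\begin{example}[Classes with a Rademacher bound]
Suppose that $\E\sup_f\sum_{i=1}^m\varepsilon_if(x_i)\le D\sqrt m$ for all $m$ and all inputs, with $D\ge1$. Many norm-based bounds for kernel machines and neural networks have this form. Applying it to a shattered set gives $\fat_\gamma\le D^2/\gamma^2$, and hence $\Psi_n\lesssim D\sqrt n\log(2n)$. By Theorem~\ref{th:main} and \eqref{eq:train}, the output of \emph{any} training procedure over $\cF$ has a randomization with a KL term of this order. Under a curved loss, its training loss is larger by only $O(D\log(2n)/\sqrt n)$.
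\end{example}

\section{Conclusion and Future Work}
With unbiased posteriors, conditional PAC-Bayesian and CMI bounds reach the rates of localized Rademacher theory for general real-valued classes. On the supersample, they match every valid penalty.

Two questions remain. The first is whether the factor $\log^2n$ in \eqref{eq:sandwich} can be removed for all convex classes when the posterior does not see the ghost inputs. For binary VC classes our general construction gives $O(d\log^2n)$, so the bound of \cite{GSZ21} is still better there. The second is computational. Our posteriors use one-inclusion graphs and are not efficient in general, and it would be useful to obtain them from an ERM oracle.

\begin{thebibliography}{99}\small
\bibitem{AHHM21} N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem{AHMW26} N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
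\bibitem{AAV18} A. Asadi, E. Abbe and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem{ADHLR24} I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. \emph{ICML}, 2024.
\bibitem{Aud04} J.-Y. Audibert. \emph{PAC-Bayesian Statistical Learning Theory}. PhD thesis, Universit\'e Paris VI, 2004.
\bibitem{AB07} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 2007.
\bibitem{BL98} P. Bartlett and P. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. \emph{J. Comput. Syst. Sci.}, 1998.
\bibitem{BL14} W. Bednorz and R. Lata\l a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.}, 2014.
\bibitem{Cat07} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
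\bibitem{DG19} A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. \emph{NeurIPS}, 2019.
\bibitem{DK22} A. Daniely and G. Katzhendler. Approximate description length, covering numbers, and VC dimension. arXiv:2209.12882, 2022.
\bibitem{GM19} P. Gr\"unwald and N. Mehta. A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. \emph{ALT}, 2019.
\bibitem{GSZ21} P. Gr\"unwald, T. Steinke and L. Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information: fast rate bounds that handle general VC classes. \emph{COLT}, 2021.
\bibitem{GSV05} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{HKS19} S. Hanneke, A. Kontorovich and M. Sadigurschi. Sample compression for real-valued learners. \emph{ALT}, 2019.
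\bibitem{HW26} S. Hanneke and J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.
\bibitem{HLW94} D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inf. Comput.}, 1994.
\bibitem{IE26} Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.
\bibitem{KST08} S. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. \emph{NIPS}, 2008.
\bibitem{LRS15} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{LZ26} J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.
\bibitem{Mou23} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.
\bibitem{RST17} A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 2017.
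\bibitem{RG15} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 2015.
\bibitem{RV06} M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.}, 2006.
\bibitem{SNZ25} M. Sefidgaran, K. Nadjahi and A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. \emph{NeurIPS}, 2025.
\bibitem{SU17} T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. \emph{FOCS}, 2017.
\bibitem{SZ20} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
\bibitem{YSR19} J. Yang, S. Sun and D. M. Roy. Fast-rate PAC-Bayes generalization bounds via shifted Rademacher processes. \emph{NeurIPS}, 2019.
\bibitem{Yue26} H. Yueksel. An accuracy--information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.
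\bibitem{Zad26} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
\bibitem{ZYW26} G. Zhang, Z. Yang and X. Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696, 2026.
\end{thebibliography}

\appendix
\section{Glossary}\label{app:glossary}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$L(Q;z)$, $L(Q;\cD)$, $R(Q;\cD)$&Training loss, risk and excess risk of $Q$\\
$\pi|\langle\sz_{\bf0},\sz_{\bf1}\rangle$&Almost exchangeable prior\\
$d_j$&Fat-shattering dimension at scale $2^{-j}$, clipped to $[1,n]$\\
$K_k$, $\Psi_n$&Costs of approximate and of unbiased description, see \eqref{eq:psi}\\
$\Rad_n$&Worst-case offset Rademacher complexity\\
$\Best_n$&Minimax value of $n\times{}$excess risk${}+24\,\CMI$\\
$\pen_\pi$, $\PB_{\pi,\eta}$&PAC-Bayesian penalties for Gaussian noise and for signs\\
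\bottomrule
\end{tabular}
\end{center}

\section{Omitted proofs}\label{app:proofs}

\subsection{Proofs of the preliminary propositions}
\begin{proof}[Proof of Proposition~\ref{prop:pb}]
Let $|u|,|v|\le1/4$. Then
\[
\tfrac12\big(e^{v-u-4u^2}+e^{u-v-4v^2}\big)=e^{-2(u^2+v^2)}\cosh\big((v-u)(1+2(u+v))\big).
\]
Since $|v-u|\le1/2$, the square of the argument of $\cosh$ is at most
\[
(v-u)^2\big(2+8(u+v)^2\big)\le2(v-u)^2+2(u+v)^2=4(u^2+v^2).
\]
As $\cosh a\le e^{a^2/2}$, the first display is at most $1$. Replacing $(u,v)$ by $(-v,-u)$ gives the same bound with the two squares interchanged.

Fix the supersample and $w$, and apply this with $u=\eta r(w,\sz_{i,0})$ and $v=\eta r(w,\sz_{i,1})$. Under independent fair swaps of the pairs, the sum in the proposition is then $\esi_\eta0$. The prior does not depend on the swaps, so we may integrate over $w\sim\pi$ and apply the Donsker--Varadhan inequality. Finally, average over the supersample, whose law is invariant under swaps.
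\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oig}]
For finite $U\subseteq\cX\times\R$, let $H_U\subseteq\{\pm1\}^U$ consist of those restrictions $h_f^\alpha|_U$ that have no zero entry. Join two elements of $H_U$ when they differ in one coordinate. By \cite{HLW94}, this graph has an orientation with all out-degrees at most the VC dimension of $H_U$. Fix one for every $U$.

A set shattered by $H_U$ cannot contain both $(x,v)$ and $(x,v')$ with $v<v'$, since the labels $(-1,+1)$ are impossible. So its first coordinates are distinct, and they are $\alpha$-shattered. For $U$ within the support of $q$, the VC dimension is therefore at most $d=\min\{\fat_\alpha(\cF),n\}$.

The rule discards examples labeled $0$. If the test point is among the remaining examples, it repeats the label. Otherwise, let $U$ consist of the remaining points and the test point. If exactly one element of $H_U$ extends the observed labels, the rule follows it. If two do, it follows the head of the edge between them. In all other cases, including contradictory labels, it predicts $+1$.

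Take any $m+1$ points labeled by $h_f^\alpha$, and let $U$ be the set of those with nonzero label. Each leave-one-out error corresponds to a different edge leaving $h_f^\alpha|_U$, so there are at most $d$ such errors. The claim follows by exchangeability.
\end{proof}

\subsection{Proof of main technical Lemma~\ref{lem:main}}
For $k=0$, the empty message and $U_0=0$ suffice. Let $k\ge1$.

\paragraph{One stage.}
Let $0\le a<b\le k$ be integers, and suppose that earlier messages have determined a function $u:\cX\to\R$. Put
\[
\alpha=2^{-b},\qquad M=2^{b-a+1},\qquad N=2M+1\le5\cdot2^{k-a},\qquad T=k-a,\qquad\lambda=2^{10}.
\]
A \emph{query} is a pair $(i,r)\in[n]\times\{-M,\dots,M\}$. It stands for the point $(x_i,u(x_i)+r\alpha)$, labeled by $h_f^\alpha$.

The stage has $T$ rounds. In round $t$, each query has weight $\lambda^e$, where $e$ is the number of functions among $g_1,\dots,g_{t-1}$ that err on it. The encoder draws $\lambda d_b$ queries independently, with probabilities proportional to the weights, and sends them with their labels. The message names the indices $i$ of these queries. The decoder can thus form the labeled points, and both sides compute $g_t$ by Proposition~\ref{prop:oig}.

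Let $g$ be the majority vote of $g_1,\dots,g_T$, with ties resolved as $+1$. For $x\in\cX$, let $r(x)$ be the largest $r\in\{-M,\dots,M\}$ with $g(x,u(x)+r\alpha)=+1$, or $-M$ if there is none. The stage outputs the function $v(x)=u(x)+r(x)\alpha$. It has four properties.

\emph{(i) The cost is $\lesssim d_b(k-a)^2$.} Under the reference distribution, each labeled query is uniform over the $3nN$ possibilities. All weights used lie in $[1,\lambda^{T-1}]$, so under the encoder each labeled query has conditional probability at most $\lambda^{T-1}/(nN)$. Each therefore costs at most $(T-1)\log\lambda+\log3+\log2\le T\log\lambda$. There are $\lambda d_bT$ of them.

\emph{(ii) Few indices fail.} Say that $i$ \emph{fails} if $g$ errs on some query $(i,r)$. By Proposition~\ref{prop:oig}, each round multiplies the total weight, in conditional expectation, by at most $1+(\lambda-1)d_b/(\lambda d_b+1)\le2$. After the last round, the expected total weight is thus at most $nN2^T$. A query on which $g$ errs has final weight at least $\lambda^{T/2}=32^T$. The expected number of failing indices is therefore at most
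\[
nN16^{-T}\le5n\,8^{-(k-a)}.
\]

\emph{(iii) The move is bounded.} Everywhere, $|v-u|\le M\alpha=2^{1-a}$.

\emph{(iv) If $|f(x_i)-u(x_i)|\le2^{1-a}$ and $i$ does not fail, then $|f(x_i)-v(x_i)|\le2^{1-b}$.} For the lower bound on $f(x_i)$, suppose first that $g(x_i,v(x_i))=+1$. The label of this query is then not $-1$, so $f(x_i)>v(x_i)-\alpha$. Otherwise $r(x_i)=-M$, and $f(x_i)\ge v(x_i)$ by assumption. For the upper bound, suppose first that $r(x_i)<M$. Then $g(x_i,v(x_i)+\alpha)=-1$, so the label of this query is not $+1$, and $f(x_i)<v(x_i)+2\alpha$. Otherwise $r(x_i)=M$, and $f(x_i)\le v(x_i)$ by assumption.

\paragraph{All stages.}
The sequence $(d_j)$ is nondecreasing. Split $\{1,\dots,k\}$ into maximal intervals $\{a+1,\dots,b\}$ on which $\lfloor\log_2d_j\rfloor$ is constant. Starting from $u=0$, run one stage for each interval, in increasing order. Let $U_k$ be the final output. Initially $|f-u|\le1$, so the hypothesis of (iv) holds with $a=0$.

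If $i$ never fails, (iv) gives $|U_k(x_i)-f(x_i)|\le2^{1-k}$. Suppose instead that $i$ first fails in the stage starting at $a$. Its error before that stage is at most $2^{1-a}$. By (iii), that stage and all later ones move the value by at most $2^{2-a}$ in total. Its final error is thus at most $6\cdot2^{-a}$. By (ii),
\[
\E\|U_k-f\|_x^2\le4n4^{-k}+\sum_{a=0}^{k-1}36\cdot4^{-a}\cdot5n\,8^{-(k-a)}\le184\,n4^{-k}.
\]

The costs of the stages add, by the chain rule. On a stage where $\lfloor\log_2d_j\rfloor=c$, we have
\[
d_b(k-a)^2\le4\cdot2^c\sum_{j=a+1}^k(k-j+1).
\]
For fixed $j$, the stages with $a<j$ have distinct values $c\le\log_2d_j$, so their factors $2^c$ sum to at most $2d_j$. By (i), the total cost is $\lesssim\sum_{j=1}^k(k-j+1)d_j=K_k$. \qed

\subsection{Proof of the comparison \eqref{eq:compare}}
Fix $j$, and put $\gamma=2^{-j}$ and $d=d_j$. If $\fat_\gamma(\cF)=0$, then $d=1$ and the first inequality holds for this $j$, because $\Rad_n\ge0$.

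Otherwise, take $d$ points that are $\gamma$-shattered, with witness $u\in[-1,1]^d$. For every $\theta\in\R^d$, one of the $2^d$ shattering functions has $\ip\theta{f-u}\ge\gamma\|\theta\|_1$ on these points. By separation and convexity, the restriction of $\cF$ contains $u+[-\gamma,\gamma]^d$.

Form $n$ inputs by repeating the $i$-th point $m_i\ge n/(2d)$ times, with center $u_i$. For $\delta\le\gamma$, choose $f-u=\pm\delta$ at each point, according to the sign of the sum of its $\varepsilon$'s. By Khintchine's inequality,
\[
\Rad_n\ge\sum_{i=1}^d\big(\delta\sqrt{m_i/2}-\delta^2m_i\big)\ge\frac\delta2\sqrt{nd}-\delta^2n .
\]
The choice $\delta=\min\{\gamma,\frac14\sqrt{d/n}\}$ gives $\Rad_n\ge\min\{d,\gamma\sqrt{nd}\}/16$. This proves the first inequality.

For the second, put $B=16\Rad_n+1$. If $B\ge n$, then $k=0$ gives $\Psi_n\le2n\le2B$. Otherwise, let $k$ be the largest integer with $n4^{-k}>B$. Then $n4^{-k}\le4B$ and $0\le k\le\log_4n$.

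For $j\le k$ we have $d_j\le B$, since otherwise both $d_j$ and $2^{-j}\sqrt{nd_j}$ would exceed $B$. Hence $K_k\le Bk^2$. For $j>k$ we have $2^{-j}\sqrt{nd_j}\le B$. Indeed, this follows from $n4^{-j}\le B$ if $d_j\le B$, and from the first inequality if $d_j>B$. Finally, the terms with $j>\log_2n$ sum to at most $2$. Together, these bounds give $\Psi_n\lesssim B\log^2(2n)$. \qed

\subsection{Theorem~\ref{th:gauss} for bounded sets}
For $\theta>0$, let $T_\theta$ be the finite set of points of the grid $(\theta/\sqrt N)\mathbb Z^N$ within distance $\theta$ of $T$. On this set define
\[
\pen'(v)=\inf\{\pen(t):t\in T,\ \|t-v\|\le\theta\}+\delta/6 .
\]
If $\|t-v\|\le\theta$, then $\varphi(y-v)\le e^{\theta\|y-t\|}\varphi(y-t)$. Since $T$ is bounded and $\pen\ge0$, dominated convergence shows that $\pen'$ is admissible for all small $\theta$. Fix such a $\theta$ with $\theta^2\le\delta/2$. The finite case gives a prior $\pi$ with $\pen_\pi\le3\pen'+\delta/4$ on $T_\theta$.

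Each $t\in T$ is the mean of a random vertex $v$ of its grid cell, and $\|v-t\|\le\theta$. Mix the posteriors of these vertices. The mixture has mean $t$. By the law of total variance and the convexity of $\KL$,
\[
\pen_\pi(t)\le\theta^2/2+\E\,\pen_\pi(v)\le3\,\pen(t)+\delta .\qquad\qed
\]

\end{document}
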